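# DeepSPIM Revisited: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepSPIM is a plug-and-play method of Wei, Li, Shen and Zeng for sparse-view computed tomography. Its convergence theorem assumes $\alpha\ge\beta\|R\|^2$, $\lambda\le\frac{1+\sqrt5}{2}\beta$, and a gradient step denoiser whose $C^2$ potential is bounded below and has an $L$-Lipschitz gradient, $L<1$. We show that this theorem is false as stated, and give a short proof of a corrected version on the larger range $\lambda<(1+1/L)\beta$. With no further hypothesis, the Lagrangian values converge, the residuals are square summable, and all cluster points are stationary. The Lagrangian is non-increasing after the first step if $\lambda\le\beta$. The iterates are bounded if the objective is coercive, and bounded iterates converge to a stationary point if the potential is analytic or definable. Counterexamples show that these three conditions cannot simply be dropped, that the limit need not be a minimizer, and that the constant $1+1/L$ cannot be increased.

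**AMS subject classifications:** 90C26, 65K10, 94A08

**Key words:** Computed tomography, plug-and-play method, semi-proximal term, weak convexity, global convergence.

## 1 Introduction

Sparse-view computed tomography (CT) lowers the radiation dose by measuring few projections. An image $u\in\mathbb R^n$ must then be recovered from

$$f=Ru+\xi,\tag{1.1}$$

where $R\in\mathbb R^{m\times n}$ is the system matrix and $\xi$ is noise. For this task, Wei *et al.* [14] proposed DeepSPIM, a semi-proximal alternating direction method of multipliers (ADMM) with a learned denoiser. It has a data weight $\lambda$, a penalty $\beta$ and a proximal parameter $\alpha\ge\beta\|R\|^2$. Their main result [14, Theorem 2.2] asserts global convergence when $\lambda/\beta$ is at most the golden ratio. Existing analyses of such iterations fall into two groups.

The first group estimates the augmented Lagrangian one block at a time, as in [14]. Laroche *et al.* [9] studied the same iteration earlier, under the name plug-and-play linearized ADMM. For $\lambda\le\beta$, they obtained convergence of the Lagrangian values and vanishing residuals.

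The second group uses the weak convexity of the prior, established for these denoisers by Hurault *et al.* [6], building on [7]. DeepSPIM is a Chambolle–Pock method [4] with steps $1/\alpha$ and $\beta$. Shumaylov *et al.* [12] analyzed the variant with primal extrapolation, under conditions that include $\lambda<\beta/3$. The closest work we know is by Tapia-Riera *et al.* [13], who allow nonsmooth priors, general smooth convex data terms and other step sizes. They build a Lyapunov function involving a Fenchel–Young gap and apply an abstract theorem of Cohen and Teboulle [5]. For $\rho=\lambda/\beta\ge1$ and $\alpha=\beta\|R\|^2$, the choice made in the experiments of [14], their condition (6) reads $2\rho^2-\rho<2-L/(1+L)$, which forces $\rho<1.29$. Here $L$ is the Lipschitz constant of the denoiser's residual. For a different algorithm, relaxed proximal gradient descent, [6] proves stationarity of cluster points when $\lambda\|R\|^2<(1+1/L)\alpha$.

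However, the results of [9, 12, 13] do not cover the parameter range claimed in [14]. Moreover, **the theorem of [14] is false as stated**, so it cannot be proved at its printed strength. We therefore prove a corrected statement and justify each correction by an example. The contributions are the following.

- One short computation gives a descent inequality for $\alpha\ge\beta\|R\|^2$ and all $\lambda<(1+1/L)\beta$. This range includes $\lambda\le2\beta$, and hence the whole published range. The computation uses two linear identities and Taylor's formula, with no blockwise estimates and no duality.
- The corrected theorem follows directly. Its only non-elementary input is the Kurdyka–Łojasiewicz inequality, used to show that bounded iterates converge when the potential is analytic or definable.
- Counterexamples refute each of the three published conclusions and show that $1+1/L$ cannot be increased.

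Section 2 recalls the method and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in Appendix A.

## 2 Method

### 2.1 CT reconstruction model

Given a prior $F$ and $\lambda>0$, the model is

$$\min_u\ E(u):=F(u)+\frac\lambda2\|f-Ru\|^2.\tag{2.1}$$

The splitting $v=Ru$ with penalty $\beta>0$ leads to the Lagrangian

$$L_\beta(u,v,b)=F(u)+\frac\lambda2\|f-v\|^2+\beta\langle b,Ru-v\rangle+\frac\beta2\|Ru-v\|^2.\tag{2.2}$$

For differentiable $F$, a point $(u^*,v^*,b^*)$ is stationary for $L_\beta$ exactly when

$$\nabla E(u^*)=0,\qquad v^*=Ru^*,\qquad \beta b^*=\lambda(v^*-f).\tag{2.3}$$

### 2.2 The semi-proximal method

Given a denoiser $D$, a parameter $\alpha>0$ and any $(u^0,v^0,b^0)$, DeepSPIM computes

$$\begin{aligned}
u^{k+1}&=D\Big(u^k-\frac\beta\alpha R^{\mathrm T}(Ru^k-v^k+b^k)\Big),\\
v^{k+1}&=\frac{\lambda f+\beta Ru^{k+1}+\beta b^k}{\lambda+\beta},\\
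b^{k+1}&=b^k+Ru^{k+1}-v^{k+1}.
\end{aligned}\tag{2.4}$$

Multiply $R,f,v^k,b^k$ by $\sqrt{\beta/\alpha}$, divide $F,E,L_\beta$ by $\alpha$, and replace $\lambda$ by $\lambda/\beta$. This gives (2.1)–(2.4) with $\alpha=\beta=1$, so it suffices to treat that case. The condition $\alpha\ge\beta\|R\|^2$, with the spectral norm, then becomes

$$P:=I-R^{\mathrm T}R\succeq0.$$

We write $\|x\|_P^2=\langle x,Px\rangle=\|x\|^2-\|Rx\|^2$.

### 2.3 Assumptions on the Gaussian denoiser $D$

**Assumption 2.1.** $D=I-\nabla g$, where $g\in C^2(\mathbb R^n)$ is bounded below and $\nabla g$ is $L$-Lipschitz with $0<L<1$.

As in [7, 14], the prior is defined by

$$F(D(z))=\alpha g(z)-\frac\alpha2\|\nabla g(z)\|^2.\tag{2.5}$$

The following properties are known [6, 7]. We reprove them in Appendix A.1.

**Lemma 2.1.** *Under Assumption 2.1, $D$ is a $C^1$ diffeomorphism of $\mathbb R^n$, $F\in C^2(\mathbb R^n)$, and*

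$$F\ge\alpha g,\qquad \nabla F=\alpha(D^{-1}-I),\qquad \nabla^2F\succeq-\alpha\mu I,\quad\text{where }\ \mu:=\frac{L}{1+L}<\frac12 .$$

In [14], $g$ is also said to be parameterized by a differentiable neural network, with no class of networks specified. We need structure of this kind only once, and make it precise as follows. A function is *tame* if it is real analytic or definable in an o-minimal structure on the real field. Finite networks with softplus, sigmoid or tanh activations are analytic. Those with piecewise polynomial activations (finitely many pieces) are semi-algebraic, hence definable.

### 2.4 Theoretical results for the algorithm

Under Assumption 2.1, $\alpha\ge\beta\|R\|^2$ and $\lambda\le\frac{1+\sqrt5}2\beta$, Theorem 2.2 of [14] draws three conclusions:

- the values $L_\beta(u^k,v^k,b^k)$ are bounded below and do not increase;
- the iterates are bounded;
- the iterates converge to a minimizer of $L_\beta$.

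The convergence is called weak there, which makes no difference in finite dimension. All three conclusions fail in general, although the lower bound in the first is true. Here is the corrected statement.

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $\alpha,\beta,\lambda>0$ satisfy*

$$\alpha\ge\beta\|R\|^2,\qquad \lambda<\Big(1+\frac1L\Big)\beta.\tag{2.6}$$

*Then every sequence generated by (2.4) has the following properties.*

1. *The values $L_\beta(u^k,v^k,b^k)$ have a finite limit, and so are bounded below. If $\lambda\le\beta$, they are non-increasing for $k\ge1$, and for $k\ge0$ if also $\beta b^0=\lambda(v^0-f)$.*
2. *Every cluster point satisfies (2.3), and*
$$\sum_k\big(\|u^{k+1}-u^k\|^2+\|Ru^k-v^k\|^2+\|\nabla E(u^k)\|^2\big)<\infty.$$
3. *The sequence $(Ru^k,v^k,b^k)$ is bounded. So is $u^k$ if $E$ is coercive, in particular if $g$ is coercive or $R$ has full column rank.*
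4. *If $g$ is tame and $u^k$ has a bounded subsequence, then $(u^k,v^k,b^k)$ converges to a point satisfying (2.3). If moreover $E$ is convex, then $u^*$ solves (2.1).*

The theorem rests on one inequality. Take $\alpha=\beta=1$, and set

$$x^k=u^k-u^{k-1},\qquad y^k=\frac{Ru^k-v^k}{\lambda},$$

$$c=\max\{1,\lambda-\tfrac12\},\qquad \gamma=(\lambda^2-1)(\lambda-c),\qquad \kappa=1-\mu\big(c+\tfrac12\big).$$

Then $\gamma\ge0$, because $c=1$ for $\lambda\le1$ and $c\le\lambda$ for $\lambda\ge1$. Also $\kappa=1-\mu\max\{\frac32,\lambda\}>0$, because $\mu<\frac12$ and (2.6) gives $\lambda\mu<1$.

**Lemma 2.2.** *Let Assumption 2.1 and (2.6) hold with $\alpha=\beta=1$. Define*

$$\Psi(u,x,y)=E(u)+\frac c2\|x\|_P^2+\frac{\gamma+\kappa\lambda}2\|y\|^2,\qquad \Psi_k=\Psi(u^k,x^k,y^k).$$

*Then, for all $k\ge2$,*

$$\Psi_{k+1}\le\Psi_k-\frac\kappa2\big(\|x^{k+1}\|^2+\|y^{k+1}\|^2\big).\tag{2.7}$$

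Lemma 2.2 is proved in Appendix A.2, and Theorem 2.1 in Appendix A.3. Two ideas in the lemma are borrowed. Adding a kinetic term to the objective is standard for inertial methods; see Ochs *et al.* [11]. Weighting the Taylor inequalities at both ends of a step was suggested by the multipliers of Zames and Falb [15].

## 3 Counterexamples

Throughout this section, $\alpha=\beta=1$, $f=0$, $\|R\|\le1$, and Assumption 2.1 holds.

### 3.1 Monotonicity

Let $g=0$, $R=\mathrm{diag}(1,0)$, $u^0=0$, $v^0=(0,1)^{\mathrm T}$ and $b^0=\lambda v^0$. Then $u^k=0$, $v^k=(\frac\lambda{1+\lambda})^kv^0$ and $b^k=\lambda v^k$. Hence

$$L_\beta(u^k,v^k,b^k)=\frac{1-\lambda}2\Big(\frac\lambda{1+\lambda}\Big)^{2k},$$

which is strictly increasing for every $\lambda>1$. The golden ratio arises from inequality (A.10) of [14], where strong convexity is used without its factor $\frac12$. With that factor restored, the argument there requires $\lambda\le\beta$.

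The first step is also a real exception. If $\lambda\le1$ and we take $b^0=2v^0$ instead, the Lagrangian equals $(\lambda-3)/2<0$ at $k=0$ and $\frac{1-\lambda}2\|v^1\|^2\ge0$ at $k=1$.

### 3.2 Boundedness

Let $R=(1,0)$ and $g(u)=\log(1+e^{-u_2})$, a single softplus neuron with $L=\frac14$. For every $\lambda$ and every starting point,

$$u_2^{k+1}=u_2^k+\frac1{1+e^{u_2^k}}.$$

This sequence increases and can have no finite limit, so it is unbounded. The coercivity used in [14] thus does not follow from the hypotheses.

### 3.3 Minimality

The function $L_\beta$ never has a minimizer. Indeed, fix $v\ne Ru$, take $b=-t(Ru-v)$, and let $t\to\infty$.

The limit need not minimize $E$ either. Let $R=1$, $\lambda=\frac1{100}$ and $g(z)=\frac12\cos z$, so that $g$ is analytic and $E$ is coercive. By (2.5), $F$ is $2\pi$-periodic and $F(j\pi)=\frac12(-1)^j$. Thus $E(3\pi)<0<\min\{E(2\pi),E(4\pi)\}$, and $E$ has a local minimizer $u^*\in(2\pi,4\pi)$. By Lemma 2.1, $(u^*,u^*,\lambda u^*)$ is a fixed point of (2.4). Yet $E(u^*-2\pi)<E(u^*)$.

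### 3.4 Convergence without tameness

Under Assumption 2.1 alone, bounded iterates need not converge. We adapt the classical spiral construction (see [1]); the resulting potential is not claimed to be a standard network.

Take $R=(0,0,1)$ and $u_3^0=v^0=b^0=0$, and let $g$ depend only on $z=(u_1,u_2)$. Then (2.4) reduces to $z^{k+1}=z^k-\nabla g(z^k)$. Put

$$\nu(\theta)=(\cos\theta,\sin\theta),\qquad \Gamma(\theta)=(1+1/\theta)\,\nu(\theta),\qquad p(\theta)=\Gamma(\theta)-\Gamma(\theta+e^{-\theta}).$$

For $T\ge3$, the points $\Gamma(\theta)+s\nu(\theta)$ with $\theta>T$ and $|s|<\theta^{-2}$ form a strip that does not overlap itself. On this strip, $\theta$ and $s$ are smooth functions of $z$ with bounded first and second derivatives.

Fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. Fix a smooth $\eta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set $g=0$ off the strip, and on it set

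$$g=\eta(\theta-T)\,\chi(\theta^2s)\Big(s\langle p(\theta),\nu(\theta)\rangle-\int_\theta^\infty\langle p(t),\Gamma'(t)\rangle\,dt\Big).$$

The function $p$ and its derivatives are $O(e^{-\theta})$. So $g$, $\nabla g$ and $\nabla^2g$ are $O(\theta^4e^{-\theta})$, uniformly in $T$, while the distance to the unit circle is at least $1/(2\theta)$. Hence $g$ is $C^2$ with compact support in the plane, and $\|\nabla^2g\|\le\frac12$ for large $T$.

Differentiating in $\theta$ and $s$ at $s=0$ gives $\nabla g(\Gamma(\theta))=p(\theta)$ for $\theta\ge T+2$. Therefore $z^k=\Gamma(\theta_k)$ is an orbit when $\theta_0=T+2$ and $\theta_{k+1}=\theta_k+e^{-\theta_k}$. Since $\theta_k\to\infty$ with increments tending to zero, every point of the unit circle is a cluster point.

### 3.5 Sharpness of the parameter bound

Fix $L\in(0,1)$ and $\lambda>1+1/L$. Let $n=m=1$, and define $R>0$ and $g$ by

$$R^2=\frac{\lambda L-1}{\lambda(1+L)}\in(0,1),\qquad g(0)=g'(0)=0,\qquad g''(z)=L\max\{-1,\min\{|z|-2,1\}\}.$$

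This $g$ is coercive and piecewise polynomial, and $D(z)=(1+L)z$ on $[-1,1]$. Take $b^0=\lambda v^0$. While the input of $D$ stays in $[-1,1]$, the iteration is

$$u^{k+1}=\frac{1+\lambda}\lambda u^k+(1+L)(1-\lambda)Rv^k,\qquad v^{k+1}=\frac{Ru^{k+1}+\lambda v^k}{1+\lambda}.$$

This linear map has determinant $1$ and trace $2-\frac{\lambda L-1-L}{1+\lambda}\in(1,2)$, so it is similar to a nontrivial rotation. Every sufficiently small nonzero $(u^0,v^0)$ therefore moves around an ellipse forever without converging.

## 4 Conclusion

The published convergence theorem for DeepSPIM does not hold as stated, but its parameter range can be kept and enlarged. The proof replaces the Lagrangian, which may increase once $\lambda>\beta$, by the objective plus two nonnegative quadratic terms. Under Assumption 2.1, with a tame potential, a coercive objective and $\alpha\ge\beta\|R\|^2$, DeepSPIM converges to a stationary point whenever $\lambda<(1+1/L)\beta$. It can fail to converge for every ratio $\lambda/\beta>1+1/L$. We do not settle the case of equality.

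## Appendix A

### A.1 Proof of Lemma 2.1

*Proof.* For each $u$, the map $z\mapsto u+\nabla g(z)$ is a contraction, so $D$ is bijective. The Jacobian $J=I-\nabla^2g$ of $D$ is symmetric with spectrum in $[1-L,1+L]$. Hence $D$ is a $C^1$ diffeomorphism.

Differentiating (2.5) gives $J(z)\nabla F(D(z))=\alpha J(z)\nabla g(z)$. Thus $\nabla F(D(z))=\alpha(z-D(z))$, and

$$\nabla^2F(D(z))=\alpha\big(J(z)^{-1}-I\big)\succeq-\alpha\mu I.$$

Finally, Taylor's formula gives $g(D(z))\le g(z)-(1-\frac L2)\|\nabla g(z)\|^2\le F(D(z))/\alpha$. □

### A.2 Proof of Lemma 2.2

*Proof.* Let $k\ge1$. The last two lines of (2.4) give

$$b^k=\lambda(v^k-f).\tag{A.1}$$

Hence $y^{k+1}=(b^{k+1}-b^k)/\lambda=v^{k+1}-v^k$. Taking differences in $Ru^k=v^k+\lambda y^k$, we get the first identity,

$$Rx^{k+1}=y^{k+1}+\lambda(y^{k+1}-y^k).\tag{A.2}$$

By Lemma 2.1 and (2.4),

$$\nabla F(u^{k+1})=-x^{k+1}-R^{\mathrm T}(Ru^k-v^k+b^k)=-Px^{k+1}-R^{\mathrm T}(b^{k+1}+y^{k+1}).$$

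Adding $\lambda R^{\mathrm T}(Ru^{k+1}-f)=R^{\mathrm T}(b^{k+1}+\lambda^2y^{k+1})$ gives the second identity,

$$\nabla E(u^{k+1})=(\lambda^2-1)R^{\mathrm T}y^{k+1}-Px^{k+1}.\tag{A.3}$$

Write $x=x^{k+1}$, $d=y^{k+1}-y^k$ and $q=\lambda\|Rx\|^2-\mu\|x\|^2$. Since $\nabla^2E\succeq\lambda R^{\mathrm T}R-\mu I$, Taylor's formula at the two ends of the step gives

$$\langle\nabla E(u^k),x\rangle+\frac q2\ \le\ E(u^{k+1})-E(u^k)\ \le\ \langle\nabla E(u^{k+1}),x\rangle-\frac q2.\tag{A.4}$$

Now let $k\ge2$, so that (A.3) applies to both gradients. Take $1+c$ times the upper bound minus $c$ times the lower bound. By (A.2), $y^{k+1}+cd=Rx-(\lambda-c)d$, and so

$$\begin{aligned}
E(u^{k+1})-E(u^k)
&\le(\lambda^2-1)\langle y^{k+1}+cd,Rx\rangle-\|x\|_P^2-c\langle x-x^k,Px\rangle-(c+\tfrac12)q\\
&=-\kappa\|x\|^2-\lambda(c+\tfrac12-\lambda)\|Rx\|^2-c\langle x-x^k,Px\rangle-\gamma\langle d,Rx\rangle.
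\end{aligned}\tag{A.5}$$

In the last line, the second term is nonpositive by the choice of $c$. The two inner products satisfy

$$\langle x-x^k,Px\rangle\ge\tfrac12\big(\|x\|_P^2-\|x^k\|_P^2\big),\qquad
\langle d,Rx\rangle\ge\langle d,y^{k+1}\rangle\ge\tfrac12\big(\|y^{k+1}\|^2-\|y^k\|^2\big).$$

Finally, (A.2) says that $y^{k+1}=(Rx+\lambda y^k)/(1+\lambda)$. Convexity of $\|\cdot\|^2$ and $\|R\|\le1$ give

$$\lambda\big(\|y^{k+1}\|^2-\|y^k\|^2\big)\le\|x\|^2-\|y^{k+1}\|^2.$$

Insert the two inner product bounds in (A.5) and add $\kappa/2$ times the last inequality. The result is (2.7). □

### A.3 Proof of Theorem 2.1

For part 4 we use the Kurdyka–Łojasiewicz inequality [8, 10] in the following form; see [2, Section 4].

> Let $\Psi$ be a tame $C^1$ function on $\mathbb R^N$ and let $w^*\in\mathbb R^N$. There exist $\delta>0$ and a continuous concave function $\varphi$ on $[0,\delta)$, of class $C^1$ on $(0,\delta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that $\varphi'(\Psi(w)-\Psi(w^*))\,\|\nabla\Psi(w)\|\ge1$ whenever $\|w-w^*\|<\delta$ and $0<\Psi(w)-\Psi(w^*)<\delta$.

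*Proof.* Normalize to $\alpha=\beta=1$, and put $a_k=(\|x^k\|^2+\|y^k\|^2)^{1/2}$. Since $\Psi_k\ge E(u^k)\ge\inf g$, Lemma 2.2 shows that $\Psi_k$ converges and that $\sum_k a_k^2<\infty$.

*Part 1.* By (A.1), for $k\ge1$,

$$\ell_k:=L_\beta(u^k,v^k,b^k)=E(u^k)+\frac{\lambda^2(1-\lambda)}2\|y^k\|^2.\tag{A.6}$$

Thus $\ell_k-\Psi_k\to0$, and $\ell_k$ converges.

Suppose $\lambda\le1$ and $k\ge1$, and write $x=x^{k+1}$. Squaring $\lambda y^k=(1+\lambda)y^{k+1}-Rx$ gives

$$\lambda^2\big(\|y^{k+1}\|^2-\|y^k\|^2\big)\le2(1+\lambda)\langle y^{k+1},Rx\rangle-\|Rx\|^2.$$

Add $\frac{1-\lambda}2$ times this to the upper bound in (A.4). By (A.3), the terms in $\langle y^{k+1},Rx\rangle$ cancel, leaving

$$\ell_{k+1}-\ell_k\le-\|x\|_P^2-\tfrac12\|Rx\|^2+\tfrac\mu2\|x\|^2\le-\tfrac{1-\mu}2\|x\|^2\le0.$$

If (A.1) holds at $k=0$, then so do (A.2), (A.3), (A.6) and this estimate.

*Part 2.* By (A.3), $\|\nabla E(u^k)\|=O(a_k)$, so the series converges. By continuity and (A.1), every cluster point satisfies (2.3).

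*Part 3.* For $k\ge2$,

$$g(u^k)+\tfrac\lambda2\|Ru^k-f\|^2\le E(u^k)\le\Psi_2.$$

This bounds $Ru^k$, hence also $v^k=Ru^k-\lambda y^k$ and $b^k=\lambda(v^k-f)$. It bounds $u^k$ in each of the stated cases.

*Part 4.* We give the standard argument (compare [1, 3]) in full. By (2.5), $\Psi$ is tame: in the analytic case $D^{-1}$ is analytic by the inverse function theorem, and definability is preserved by derivatives, inverses and compositions.

Let $u^*$ be a cluster point of $u^k$, and put $w^*=(u^*,0,0)$. For $k\ge2$, the numbers $\varepsilon_k=\Psi_k-\Psi(w^*)$ decrease to $0$. If one of them vanishes, then $u^k$ is eventually constant by (2.7). So assume they are all positive.

By (A.3), $\|\nabla\Psi(u^k,x^k,y^k)\|\le Ca_k$ for some $C>0$. For all large $k$ with $\|u^k-u^*\|<\delta/2$, the Kurdyka–Łojasiewicz inequality therefore gives $a_k>0$ and $\varphi'(\varepsilon_k)\ge1/(Ca_k)$. Concavity and (2.7) then yield

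$$\frac{2C}\kappa\big(\varphi(\varepsilon_k)-\varphi(\varepsilon_{k+1})\big)\ge\frac{a_{k+1}^2}{a_k}\ge2a_{k+1}-a_k.$$

Set $S_k=a_k+\frac{2C}\kappa\varphi(\varepsilon_k)$, which tends to $0$. For these $k$ we have shown

$$\|u^{k+1}-u^k\|\le a_{k+1}\le S_k-S_{k+1}.$$

Choose a large $K$ with $\|u^K-u^*\|+S_K<\delta/2$. By induction, $\|u^k-u^*\|+S_k$ is non-increasing for $k\ge K$. It tends to $0$ along a subsequence, so $u^k\to u^*$.

Then $v^k=Ru^k-\lambda y^k$ and $b^k=\lambda(v^k-f)$ converge as well, and the limit satisfies (2.3) by part 2. If $E$ is convex, its stationary point $u^*$ is a minimizer. □
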